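\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\C}{\mathbb C}

\title{Optimal distributionally robust tail bounds based on harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

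\begin{document}
\maketitle

\begin{abstract}
We determine how the choice of ambiguity set limits the accuracy with which a heavy tail can be bounded from $n$ observations. For Wasserstein and $f$-divergence balls, no use of the data improves the known worst-case tail probabilities once these are of smaller order than $1/n$. We then allow deviations from the Pareto model that are superpositions of powers $x^{-\zeta}$, with $\zeta$ in an arbitrary closed set $E$ in the complex right half-plane. Let $h$ be the probability that planar Brownian motion from the origin reaches the line $\re z=-1/2$ before $E$. Whenever $h>0$, the worst-case bounds on the tail index over the models that fit the data have width $n^{-h/2+o(1)}$, and no procedure has a better exponent. The Hall--Welsh rate is the case of a half-plane, and the parametric exponent is attained exactly when $E$ has zero capacity. If $E$ is bounded in each vertical strip, we also find the optimal exponent for return levels and tail probabilities at every level $n^{-\tau}$. It is the height of a mountain pass of a harmonic function.

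\medskip
\noindent\textbf{Key Words.} tail index, model misspecification, distributional robustness, minimax rate, harmonic measure
\end{abstract}

\section{Introduction}

Risk assessment often requires the probability of an event that is rarer than anything on record. The usual approach fits a Pareto-type model to the largest observations and extrapolates it. The result is subject to sampling error and to the error of the model itself. Distributionally robust analysis accounts for the second error by reporting the worst case over an ambiguity set of plausible distributions.

Several authors have computed such worst cases. \cite{LamMottet} impose convexity on the tail density, and \cite{BHM} use R\'enyi divergence. \cite{BAE} compare Wasserstein and $f$-divergence balls of radius $\delta$ around a reference model with tail index $\hat\beta$. They show that the worst-case tail behaves like $\delta x^{-s}$ for the transport cost $|y^s-z^s|$ with $s<\hat\beta$, and that it has index $\hat\beta(\alpha-1)/\alpha$ for the Hellinger divergence of order $\alpha$. \cite{Deo} designs divergence balls that preserve the first-order growth of tail risk, and \cite{BLZ} calibrate shape and moment constraints from data. These results show that the ambiguity set largely decides the answer. They leave open which ambiguity sets allow the bounds to approach the true tail as data accumulate, and which feature of the set governs the speed.

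The statistical literature answers this question for one family of sets. If the relative deviation from a Pareto tail at return period $x$ is $O(x^{-\rho})$, then \cite{HallWelsh} show that the best rate for the tail index is $n^{-\rho/(1+2\rho)}$. \cite{Drees98,Drees01} sharpens this bound, \cite{CarpentierKim} adapt to unknown $\rho$, and \cite{SasakiWang} construct uniformly valid intervals. Faster rates are possible if the leading deviation is an exact power \citep{FeuervergerHall,Beirlant}; see \cite{Honest} for confidence sets when its exponent is unknown. \cite{GPZ} construct conservative estimators of the tail index and observe that regular variation alone permits no uniform guarantee. \cite{deValk} studies quantiles at the levels $n^{-\tau}$ under a different regularity condition.

In this paper we solve the problem for a general class of ambiguity sets. We describe such a set by its spectrum $E$, the closed set of exponents $\zeta$ for which deviations of the form $x^{-\zeta}$ are allowed. Any number of them may be superposed, and non-real exponents represent oscillating deviations. Let $h_E(z)$ be the probability that planar Brownian motion started at $z$ reaches the line $\re z=-1/2$ before $E$. Our results are the following.

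\begin{enumerate}[(a)]
\item For Wasserstein and $f$-divergence balls, the bounds of \cite{BAE} cannot be improved by any statistical procedure once they are of smaller order than $1/n$ (Proposition~\ref{pBalls}).
\item For every ambiguity set with spectrum $E$ and $h_E(0)>0$, the robust bounds on the tail index have width
\[
n^{-h_E(0)/2+o(1)},
\]
and this is the minimax rate (Theorem~\ref{tIndex}). For $E=\{\re\zeta\ge\rho\}$, the gambler's ruin formula gives the exponent of Hall and Welsh. Their exponent improves as soon as the spectrum misses any part of the line $\re\zeta=\rho$.
\item If $E$ is bounded in each vertical strip, the optimal error for the logarithm of the return level with exceedance probability $n^{-\tau}$ is $n^{-\kappa_E(\tau)+o(1)}$, where
\[
\kappa_E(\tau)=\inf_\Gamma\ \sup_{z\in\Gamma}\Big\{\tau\re z+\tfrac12h_E(z)\Big\}
\]
and $\Gamma$ ranges over the connected sets that lead from the line to $E\cup\{0\}$ (Theorem~\ref{tLevel}). The robust bounds attain this rate. Extrapolation at a polynomial rate is then always possible for some $\tau>1$. For real spectra it is possible for all $\tau$, even if the deviations decay arbitrarily slowly.
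\end{enumerate}

Several ingredients of the proofs are borrowed. The link between minimax error, a modulus of continuity and its dual is due to \cite{DonohoLiu} and \cite{Donoho}. \cite{PSW} and \cite{PolyanskiyWu} bound such moduli by complex analysis in discrete problems. Harmonic measure is the classical gauge for the stability of analytic continuation \citep{Trefethen}. The closest deterministic result that we know is by \cite{BrownGrabovsky}, who find an arcsine exponent for extrapolating completely monotone functions from an interval with a constant noise level. The lower bound in (c) uses a Wronskian, a standard device in value distribution theory.

Section~\ref{sBackground} collects what we need from extreme value theory and potential theory. Section~\ref{sMain} defines the robust bounds and proves (a)--(c). Section~\ref{sExamples} evaluates the exponents for several spectra. The proofs of two lemmas and the computations for the examples are in the Appendix.

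\section{Background on extreme value theory and potential theory}\label{sBackground}

Let $P$ be a distribution on $(0,\infty)$ with distribution function $F$. In applications it is the law of the observations above a fixed threshold. The return level with return period $x>1$ is $U(x)=F^{\leftarrow}(1-1/x)$. We work on the logarithmic scale and put
\[
q_P(t)=\log U(e^t),\qquad \eta_P(t)=q_P'(t),\qquad t>0 .
\]
If $Z$ is standard exponential, then $\exp q_P(Z)$ has law $P$. For a Pareto distribution with tail index $\beta$, the function $\eta_P$ is constant and equal to the shape parameter $\xi=1/\beta$. We therefore call $\eta_P$ the local shape. If $q_P$ is Lipschitz and the tail is regularly varying, the shape parameter equals
\begin{equation}\label{eAbel}
\xi_P=\lim_{r\downarrow0}\,r\int_0^\infty e^{-rt}\eta_P(t)\,dt,
\end{equation}
because $q_P(t)/t$ converges to it. We take \eqref{eAbel} as the definition of $\xi_P$ whenever the limit exists.

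Second- and higher-order models \citep{Hall,deHaanFerreira} describe the deviation from the Pareto model by powers of the return period $x=e^t$. In terms of the local shape they take the form
\begin{equation}\label{eHall}
\eta_P(t)=\xi+\sum_{j=1}^J\re\big(a_je^{-\zeta_jt}\big),\qquad a_j\in\C,\quad \re\zeta_j\ge0 .
\end{equation}
The generalized Pareto, Burr and Student distributions have infinite expansions of this kind with real exponents. Non-real exponents arise for solutions of stochastic recurrence equations \citep{Goldie}. The exponents are the singularities of the Mellin transform
\[
\cM g(z)=\int_0^\infty e^{zt}g(t)\,dt,\qquad \re z<0,
\]
which maps the constant $\xi$ to $-\xi/z$ and $e^{-\zeta t}$ to $1/(\zeta-z)$.

Throughout, $E$ is a nonempty closed subset of $\{\re\zeta\ge0\}$ that is symmetric about the real axis. We write
\[
E_0=E\cup\{0\},\qquad H=\{\re z>-1/2\},\qquad \Lambda=\{\re z=-1/2\},
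\]
and $\Omega$ is the component of $\C\setminus E$ that contains $\{\re z<0\}$.

\begin{definition}
The harmonic measure $h(z)=h_E(z)$ is the probability that planar Brownian motion started at $z$ is in $\C\setminus H$ before it is in $E$.
\end{definition}

The function $h$ equals $1$ outside $H$, is harmonic on $H\setminus E$, is continuous on $\C\setminus E$, and is positive exactly on $\Omega$. A Borel set is polar if it has zero logarithmic capacity; countable sets are polar. If $0\in\Omega$, then $h(0)=1$ if and only if $E$ is polar. See \citet[Chapters 3 and 8]{MortersPeres} for the probabilistic description.

We use three classical facts, cited from \cite{Ransford}. The constant $-\infty$ counts as subharmonic.

\begin{enumerate}[(F1)]
\item (Theorem 3.4.3.) Let $F_n$ be analytic on an open set, and let $\log|F_n|/\log n$ be locally uniformly bounded above. Denote by $\langle F_n\rangle$ the upper semicontinuous regularization of $\limsup_n\log|F_n|/\log n$. This function is subharmonic and equals the upper limit outside a polar set. If $\langle F_n\rangle\le\varphi$ on a compact set, with $\varphi$ continuous, then $|F_n|\le n^{\varphi+o(1)}$ uniformly on that set. By Cauchy's estimate it follows that $\langle F_n'\rangle\le\langle F_n\rangle$. The same statements hold along a subsequence.
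\item (Theorem 3.8.3.) If $\Gamma$ is a connected set with more than one point, and $u$ is subharmonic near $\zeta\in\overline\Gamma$, then $u(\zeta)=\limsup_{z\to\zeta,\,z\in\Gamma\setminus\{\zeta\}}u(z)$.
\item (Two-constants theorem; Theorems 3.6.9, 4.2.5 and 4.3.7.) Let $u$ be subharmonic and bounded above on $\Omega\cap H$, or on $(\Omega\cap H)\setminus\{0\}$. Suppose that its upper limit is at most $a$ at every point of $\Lambda$, and at most $b$ at all other boundary points outside a polar set. Then $u\le ah+b(1-h)$.
\end{enumerate}

\section{Distributionally robust tail bounds from data}\label{sMain}

\subsection{Problem formulation}

Let $X_1,\dots,X_n$ be independent observations from an unknown member $P$ of an ambiguity set $\cP$. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be their order statistics. Put $L=\log n$ and assume $n>9L$. Except in Section~\ref{sBalls}, we suppose that for some $M>0$ every $P\in\cP$ has an absolutely continuous $q_P$ with
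\[
0\le\eta_P\le M,
\]
and we set $q_P(0)=q_P(0+)$. The models that fit the data are
\[
\cP_n=\Big\{P\in\cP:\ \big|q_P\big(\log(n/j)\big)-\log X_{(j)}\big|<3M\sqrt{L/j}\ \text{ for all integers } 9L\le j\le n\Big\}.
\]
For a functional $\theta$ on $\cP$, the robust bounds are
\begin{equation}
\overline\theta_n=\sup\{\theta(P):P\in\cP_n\},\qquad \underline\theta_n=\inf\{\theta(P):P\in\cP_n\}. \tag{P}\label{eP}
\end{equation}
Both are set to zero if $\cP_n$ is empty. They are measurable because the constraints are open. We consider the shape parameter $\theta(P)=\xi_P$ and the logarithmic return level $\theta_\tau(P)=q_P(\tau L)$, which corresponds to the exceedance probability $n^{-\tau}$.

\begin{lemma}\label{lBand}
For every $P\in\cP$ we have $P^n(P\in\cP_n)\ge1-2n^{-2}$. For any data and any $P,P'\in\cP_n$,
\begin{equation}\label{eBand}
|q_P(t)-q_{P'}(t)|\le 9M\sqrt{L/n}\;e^{t/2},\qquad t\ge0 .
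\end{equation}
\end{lemma}

The proof is in Appendix~\ref{aBand}. The intervals in \eqref{eP} are thus finite-sample confidence intervals, simultaneously for all functionals. We compare their largest possible width with the minimax error:
\[
W_n(\theta)=\sup_{\text{data}}\big(\overline\theta_n-\underline\theta_n\big),\qquad
R_n(\theta)=\inf\Big\{r:\ \sup_{P\in\cP}P^n\big(|\hat\theta-\theta(P)|>r\big)\le\tfrac14\text{ for some estimator }\hat\theta\Big\}.
\]
Lemma~\ref{lBand} gives $R_n\le W_n$. It is therefore enough to bound $W_n$ from above and $R_n$ from below.

\subsection{Robust tail bounds for Wasserstein distance and $f$-divergence}\label{sBalls}

Let $\mathcal D$ be the Wasserstein distance of order one with cost $|y^s-z^s|$, or an $f$-divergence. Let $\cP=\{P:\mathcal D(P,\hat P)\le\delta\}$. The bound studied by \cite{BAE} is $\overline F^*(x)=\sup_{P\in\cP}P(x,\infty)$. Once the ball is given, it makes no use of the sample.

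\begin{proposition}\label{pBalls}
Let $p_x=\hat P(x,\infty)\in(0,1)$. Let $B_n$ be a statistic with $P^n\{B_n\ge P(x,\infty)\}\ge1-\alpha$ for all $P\in\cP$. Then, for every $c>0$,
\[
\hat P^n\Big\{B_n\ge\min\big(\overline F^*(x),\,p_x+c/n\big)\Big\}\ge1-\alpha-c .
\]
\end{proposition}

\begin{proof}
The claim is trivial if the minimum equals $p_x$. Otherwise let $b$ lie strictly between $p_x$ and the minimum, and choose $P\in\cP$ with $p=P(x,\infty)>b$. We construct $P'\in\cP$ with $P'(x,\infty)=p$ and total variation distance at most $p-p_x$ from $\hat P$.

For an $f$-divergence, replace $dP/d\hat P$ by its averages over $\{X\le x\}$ and $\{X>x\}$. By Jensen's inequality the divergence does not increase. For the Wasserstein distance, take the quantile coupling $(Y,\hat Y)$ of $P$ and $\hat P$, which is optimal. The event $\{\hat Y\le x<Y\}$ has probability $p-p_x$. Let $P'$ be the law of the variable that equals $Y$ on this event and $\hat Y$ elsewhere. The transport cost does not increase.

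Since $\cP$ is convex, a mixture $P''\in\cP$ of $P'$ and $\hat P$ has $P''(x,\infty)=b$ and total variation distance at most $b-p_x\le c/n$ from $\hat P$. Hence $\hat P^n(B_n\ge b)\ge1-\alpha-c$. Now let $b$ increase to the minimum.
\end{proof}

Thus the loss in the tail index found by \cite{BAE} persists for every sample size, even when the reference model is true. Bounds that follow the true tail beyond the data require a different kind of ambiguity set.

\subsection{Ambiguity sets and their spectrum}

\begin{definition}\label{dSpectrum}
The ambiguity set $\cP$ has spectrum $E$ if the following two conditions hold.
\begin{enumerate}[(A)]
\item For each $P\in\cP$, the transform $\cM\eta_P$ extends analytically to $\Omega\setminus\{0\}$, with at most a simple pole at the origin if $0\in\Omega$. For every $r>0$, the extensions are bounded on $\{z\in\Omega:\dist(z,E_0)\ge r,\ \re z\le1/r\}$, uniformly in $P$.
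\item There is $\xi_0>0$ such that, for every compact $K\subset E_0$ and some $\delta_K>0$, the set $\cP$ contains all distributions of the form \eqref{eHall} with $q_P(0)=0$, $\xi=\xi_0$, $\zeta_j\in K$ and $\sum_j|a_j|\le\delta_K$, for any $J$.
\end{enumerate}
\end{definition}

Condition (A) says that no exponent outside $E_0$ occurs, and (B) says that all exponents in $E_0$ may occur. Our upper bounds use only (A), and our lower bounds use only (B). If $0\in\Omega$, then (A) implies that $\xi_P$ exists and that $-\xi_P$ is the residue of $\cM\eta_P$ at the origin.

\begin{example}\label{exSets}
Let $I\subset[0,\infty)$ be a compact interval with nonempty interior, and let $\delta>0$.
\begin{enumerate}[(i)]
\item Measure the discrepancy between $P$ and the Pareto models with shape $\xi$ by
\[
\mathcal D_E(P,\xi)=\inf\Big\{\|\mu\|:\ \eta_P(t)=\xi+\re\int_Ee^{-\zeta t}\,\mu(d\zeta)\Big\},
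\]
where $\|\mu\|$ is the total variation of the complex measure $\mu$. Put
\[
\cP_E(\delta)=\{P:\mathcal D_E(P,\xi)\le\delta\text{ for some }\xi\in I\}.
\]
Its members satisfy $|\cM\eta_P(z)+\xi/z|\le\delta/\dist(z,E)$, which gives (A). Condition (B) holds with any interior point $\xi_0$ of $I$. Hence every $E$ is the spectrum of an ambiguity set. For this set, \eqref{eP} is a convex program in $(q_P(0),\xi,\mu)$.
\item The spectrum remains $E$ if $\|\mu\|$ is replaced by $\int v\,d|\mu|$ for a locally bounded weight $v\ge1$, for instance to impose smoothness. It also remains $E$ if only finitely supported $\mu$ are allowed.
\item The set of all $P$ with $|\eta_P(t)-\xi|\le\delta e^{-\rho t}$ for some $\xi\in I$ is the quantile form of the model of \cite{HallWelsh}. Direct integration shows that it has spectrum $\{\re\zeta\ge\rho\}$.
\end{enumerate}
\end{example}

The data control the Mellin transform to the left of $\Lambda$, because the noise in \eqref{eBand} grows like $e^{t/2}$. The ambiguity set controls it away from $E_0$. The next lemma interpolates between the two.

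\begin{lemma}\label{lUpper}
Assume \textup{(A)}. For each $n$ take any data and any $P_n,P_n'\in\cP_n$, and put $G_n=q_{P_n}-q_{P_n'}$. Then
\[
|\cM G_n(z)|\le n^{-h(z)/2+o(1)}
\]
uniformly on compact subsets of $\Omega\setminus\{0\}$.
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{equation}\label{eParts}
\cM G_n(z)=-\frac{G_n(0)+\cM\eta_{P_n}(z)-\cM\eta_{P_n'}(z)}{z},
\end{equation}
and $|G_n(0)|\le3M$ by \eqref{eBand}. By (A), these functions extend to a locally bounded family on $\Omega\setminus\{0\}$. Hence $u=\langle\cM G_n\rangle\le0$. For $\re z<-1/2$, inequality \eqref{eBand} yields
\[
|\cM G_n(z)|\le \frac{9M\sqrt{L/n}}{|\re z+1/2|}.
\]
Thus $u\le-1/2$ on this half-plane, and also on $\Lambda$ by (F2). Now (F3) gives $u\le-h/2$, and (F1) gives the uniform bound.
\end{proof}

For the lower bounds we associate a function $\phi_n$ with each functional:
\[
\phi_n(\zeta)=\mathbf 1\{\zeta=0\}\quad\text{for }\theta=\xi,\qquad
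\phi_n(\zeta)=\int_0^{\tau L}e^{-\zeta t}\,dt\quad\text{for }\theta=\theta_\tau .
\]
Adding $\re(ae^{-\zeta t})$ to the local shape, with $q_P(0)$ fixed, changes $\theta$ by $\re(a\phi_n(\zeta))$. The following lemma says that accurate estimation forces $\phi_n$ to be well approximated on the spectrum by analytic functions of moderate size. It is proved in Appendix~\ref{aDual}.

\begin{lemma}\label{lDual}
Assume \textup{(B)}, and let $\theta$ be $\xi$ or $\theta_\tau$. Suppose that $R_n(\theta)\le n^{-k}$ along a subsequence. Then, along this subsequence, there are analytic functions $\Phi_n$ on $H$ such that
\begin{align}
|\Phi_n(z)|&\le n^{1/2-k+o(1)}&&\text{locally uniformly on }H,\label{eD1}\\
|\Phi_n(\zeta)-\phi_n(\zeta)|&\le n^{-k+o(1)}&&\text{for every }\zeta\in E_0.\label{eD2}
\end{align}
Moreover, $R_n(\theta_\tau)\ge\tau/(2\sqrt n)$ for all large $n$.
\end{lemma}

\subsection{Robust bounds for the tail index}

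\begin{theorem}\label{tIndex}
Let $\cP$ have spectrum $E$, with $h_E(0)>0$. Then
\[
W_n(\xi)=n^{-h_E(0)/2+o(1)}\qquad\text{and}\qquad R_n(\xi)=n^{-h_E(0)/2+o(1)} .
\]
\end{theorem}

\begin{proof}
The assumption means that $0\in\Omega$. Choose data and $P_n,P_n'\in\cP_n$ with $\xi_{P_n}-\xi_{P_n'}\ge W_n(\xi)/2$. By \eqref{eParts}, for small $r>0$,
\[
\xi_{P_n}-\xi_{P_n'}=\frac1{2\pi i}\oint_{|z|=r}z\,\cM G_n(z)\,dz .
\]
Lemma~\ref{lUpper} gives $\limsup_n\log W_n(\xi)/L\le-\min_{|z|=r}h(z)/2$. Letting $r\downarrow0$ proves the upper bound.

If the lower bound fails, then $R_n(\xi)\le n^{-k}$ along a subsequence for some $k>h(0)/2$. Take $\Phi_n$ from Lemma~\ref{lDual} and put $u=\langle\Phi_n\rangle$. By \eqref{eD1}, $u\le1/2-k$ on $H$. Since $\phi_n$ vanishes on $E$, \eqref{eD2} and (F1) give $u\le-k$ on $E$ outside a polar set. As $u$ is upper semicontinuous, (F3) applies and yields
\[
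u(0)\le-k+h(0)/2<0 .
\]
But \eqref{eD2} at $\zeta=0$ shows that $\Phi_n(0)\to1$, so $u(0)\ge0$. This is a contradiction.
\end{proof}

The effective sample size for the tail index is therefore $n^{h_E(0)}$. The exponent depends neither on the radius of the ambiguity set nor on the weights in Example~\ref{exSets}(ii). The same rate holds for $\beta=1/\xi$ if $\xi_P$ is bounded away from zero.

\begin{corollary}\label{cIndex}
In the setting of Theorem~\ref{tIndex}, the following statements hold.
\begin{enumerate}[(a)]
\item The rate is $n^{-1/2+o(1)}$ if and only if $E$ is polar.
\item If $E\subset\{\re\zeta\ge\rho\}$ with $\rho>0$, the exponent is at least $\rho/(1+2\rho)$. Equality holds if and only if $E$ contains the whole line $\re\zeta=\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) restates the criterion for $h(0)=1$. For (b), Brownian motion from the origin reaches $\Lambda$ before the line $\re z=\rho$ with probability $2\rho/(1+2\rho)$. This is a lower bound for $h(0)$, and it is exact if $E$ contains that line. Otherwise $E$ misses a disc centred on the line. With positive probability the path touches the line inside this disc and then reaches $\Lambda$ without meeting $E$.
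\end{proof}

\subsection{Robust bounds for return levels and tail probabilities}

Fix $\tau>0$ and put
\[
f(z)=\tau\re z+\tfrac12h(z).
\]
Call a set $\Gamma\subset\C\setminus E_0$ a crossing if it is connected, meets $\Lambda$, and has a point of $E_0$ in its closure. Define
\begin{equation}\label{eKappa}
\kappa_E(\tau)=\inf\Big\{\sup_{z\in\Gamma}f(z):\ \Gamma\text{ is a crossing}\Big\}.
\end{equation}
Since $f=(1-\tau)/2$ on $\Lambda$ and the interval $[-1/2,0)$ is a crossing, we have $(1-\tau)/2\le\kappa_E(\tau)\le1/2$. Also $\kappa_E(\tau)\ge0$, because every crossing approaches $\{\re z\ge0\}$.

\begin{assumption}\label{aStrip}
For every $R>0$, the set $E\cap\{\re\zeta\le R\}$ is bounded.
\end{assumption}

This covers all compact spectra and all real spectra. It implies that
\begin{equation}\label{eInfinity}
h(z)\to1\quad\text{as }|\im z|\to\infty,\text{ uniformly for }\re z\le R .
\end{equation}
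Indeed, for large $R'$ the Brownian path leaves the strip $\{-1/2<\re z<R'\}$ through $\Lambda$ with probability close to one. The probability that it first meets the bounded set $E\cap\{\re\zeta\le R'\}$ tends to zero as $|\im z|\to\infty$.

\begin{theorem}\label{tLevel}
Let $\cP$ have spectrum $E$, and let Assumption~\ref{aStrip} hold. Then, for every $\tau>0$,
\[
W_n(\theta_\tau)=n^{-\kappa_E(\tau)+o(1)}\qquad\text{and}\qquad R_n(\theta_\tau)=n^{-\kappa_E(\tau)+o(1)} .
\]
The lower bounds hold without Assumption~\ref{aStrip}.
\end{theorem}

\begin{proof}
Write $T=\tau L$ and $\kappa=\kappa_E(\tau)$.

\medskip\noindent
\emph{Upper bound.} Choose data and $P_n,P_n'\in\cP_n$ with $G_n(T)\ge W_n(\theta_\tau)/2$. If $\kappa=(1-\tau)/2$, the bound is \eqref{eBand}. Otherwise fix $c$ with $(1-\tau)/2<c<\kappa$, and fix $\varepsilon>0$. We write $G_n(T)$ as a contour integral and move the contour into the region where $f\ge c-\varepsilon$.

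The smoothed function $\tilde G_n(t)=n\int_0^te^{-n(t-s)}G_n(s)\,ds$ has transform $\cM G_n(z)\,n/(n-z)$. By \eqref{eParts}, this is integrable on the line $\re z=-1$. Since $|G_n'|\le M$ and $|G_n(0)|\le3M$, integration by parts gives $\tilde G_n(T)=G_n(T)+O(1/n)$. By Fourier inversion,
\begin{equation}\label{eInversion}
G_n(T)=\frac1{2\pi i}\int_{\re z=-1}e^{-zT}\,\cM G_n(z)\,\frac n{n-z}\,dz+O(1/n).
\end{equation}

The half-plane $\{\tau\re z+1/2<c\}$ contains $\Lambda$, avoids $E_0$, and has $f<c$. Let $V$ be the component of the open set $\{z\notin E_0:f(z)<c\}$ that contains it. The closure of $V$ does not meet $E_0$, since otherwise $V$ would be a crossing with $\sup_Vf\le c<\kappa$. Hence $\overline V\subset\Omega\setminus\{0\}$ and $f=c$ on $\partial V$.

Put $R=1/\tau$. By Assumption~\ref{aStrip} and \eqref{eInfinity}, there is $Y$ such that $\dist(z,E_0)\ge1$ and $h(z)\ge1-\varepsilon$ on the two half-strips
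\[
S=\{-1\le\re z\le R,\ |\im z|\ge Y\}.
\]
A point of $S\setminus V$ satisfies $\tau\re z+1/2\ge c$, and therefore $f(z)\ge c-\varepsilon$.

Divide the rectangle $\{-1\le\re z\le R,\ |\im z|\le Y\}$ into congruent closed cells, and select those that meet $\overline V$. Take the grid so fine that each selected cell lies in $\Omega\setminus\{0\}$ and that $f$ oscillates by at most $\varepsilon$ on it. Let $Q$ be the union of $S$ and the selected cells. The boundary of $Q$ consists of the line $\re z=-1$, two rays on the line $\re z=R$, and finitely many edges. We claim that $f\ge c-\varepsilon$ on these edges. There are three cases.
\begin{enumerate}[(i)]
\item The edge separates a selected cell from an unselected one. Then the selected cell contains a point of $\partial V$, where $f=c$.
\item The edge separates $S$ from an unselected cell. Then it lies in $S\setminus V$.
\item The edge lies on the line $\re z=R$. There $f\ge1$.
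\end{enumerate}

The set $Q$ does not depend on $n$. For $n>2R$ the integrand in \eqref{eInversion} is analytic near $Q$, and $|\cM G_n(z)|\le C/|z|$ on $S$ by (A) and \eqref{eParts}. Cauchy's theorem replaces the line $\re z=-1$ by the rest of $\partial Q$. The two rays contribute $O(e^{-RT}L)=O(L/n)$. On the edges, Lemma~\ref{lUpper} bounds the integrand by $n^{-f(z)+o(1)}\le n^{-c+\varepsilon+o(1)}$. Letting $c\uparrow\kappa$ and $\varepsilon\downarrow0$ proves the upper bound.

\medskip\noindent
\emph{Lower bound.} If $\kappa=1/2$, use the last statement of Lemma~\ref{lDual}. Otherwise suppose that the bound fails. Then $R_n(\theta_\tau)\le n^{-k}$ along a subsequence for some $k\in(\kappa,1/2)$. With $\Phi_n$ from Lemma~\ref{lDual}, define on $H$
\[
A_n(z)=1-z\Phi_n(z),\qquad F_n(z)=z\big(\Phi_n(z)-\phi_n(z)\big).
\]
Since $z\phi_n(z)=1-e^{-zT}$, we have $A_n+F_n=e^{-zT}$. By \eqref{eD1}, \eqref{eD2} and $k<1/2$,
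\begin{equation}\label{eAF}
|A_n|\le n^{1/2-k+o(1)}\ \text{ locally uniformly on }H,\qquad |F_n(\zeta)|\le n^{-k+o(1)}\ \text{ for }\zeta\in E_0 .
\end{equation}
We will show that $e^{zT}A_n(z)$ passes from nearly $0$ to nearly $1$ along a path on which its derivative tends to zero. This derivative is $e^{zT}\Psi_n(z)$, where
\[
\Psi_n=A_n'+TA_n=-(F_n'+TF_n).
\]

Put $u=\langle\Psi_n\rangle$, and note that $T=n^{o(1)}$. By (F1), the first expression for $\Psi_n$ gives $u\le1/2-k$ on $H$. The second gives $u\le\langle F_n\rangle$, so $u\le-k$ on $E$ outside a polar set. By (F3), $u\le-k+h/2$ on $\Omega\cap H$. The subharmonic function $w(z)=u(z)+\tau\re z$ therefore satisfies
\[
w\le\tau\re z+\tfrac12-k\ \text{ on }H,\qquad w\le f-k\ \text{ on }\Omega\cap H .
\]

Choose a crossing $\Gamma$ with $\sup_\Gamma f<k$, and a point $\zeta\in E_0\cap\overline\Gamma$. Note that $\Gamma\subset\Omega$. The open set $\{z\in H:w(z)<0\}$ contains $\Gamma\cap H$, and by (F2) it contains $\zeta$. It also contains the strip
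\[
S_0=\{z\in H:\tau\re z+1/2<k\},
\]
which is nonempty because $k>(1-\tau)/2$. Thus $\{w<0\}\cup(\C\setminus H)$ is an open set that contains the connected set $\Gamma\cup\{\zeta\}$. It therefore contains a polygonal path from $\Lambda$ to $\zeta$. A final piece of this path lies in $\{w<0\}$ and joins a point $z_0\in S_0$ to $\zeta$.

On this compact piece the upper semicontinuous function $w$ has a negative maximum. By (F1), $e^{zT}\Psi_n(z)\to0$ uniformly on it. Integrating along the piece gives
\begin{equation}\label{eContra}
e^{\zeta T}A_n(\zeta)-e^{z_0T}A_n(z_0)\to0 .
\end{equation}
By \eqref{eAF} and $z_0\in S_0$, we have $e^{z_0T}A_n(z_0)\to0$. Also $\tau\re\zeta\le\sup_\Gamma f<k$, so \eqref{eAF} gives
\[
e^{\zeta T}A_n(\zeta)=1-e^{\zeta T}F_n(\zeta)\to1 .
\]
This contradicts \eqref{eContra}.
\end{proof}

The levels with $\tau>1$ lie beyond the sample. The next corollary describes how far one can extrapolate at a polynomial rate.

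\begin{corollary}\label{cLevel}
Let Assumption~\ref{aStrip} hold.
\begin{enumerate}[(a)]
\item There is $\tau>1$ with $\kappa_E(\tau)>0$.
\item If $E$ contains a nondegenerate segment of the imaginary axis, then $\kappa_E(\tau)=0$ for all large $\tau$.
\item If $E\subset[0,\infty)$, then for every $\tau>0$,
\[
\kappa_E(\tau)=\sup_{-1/2\le x<0}\Big\{\tau x+\tfrac12h_E(x)\Big\}>0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Every crossing meets each line $\re z=x$ with $-1/2\le x<0$.

(a) The set $E$ does not contain the whole imaginary axis. As in Corollary~\ref{cIndex}(b), it follows that $h>1/2$ on the line $\re z=-1/4$. By continuity and \eqref{eInfinity}, the infimum $h_0$ of $h$ on this line exceeds $1/2$. Now $\kappa_E(\tau)\ge h_0/2-\tau/4$.

(b) Let $iy$ be the midpoint of the segment. By Schwarz reflection, $h(x+iy)\le C|x|$ for $-1/2\le x<0$. On this horizontal crossing, $f\le0$ as soon as $\tau\ge C/2$.

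(c) For $y>0$, start Brownian motions at $x+iy$ and at $x$. Let them be mirror images in the line $\im z=y/2$ until they meet, and equal afterwards. They reach $\Lambda$ at the same time, and the first cannot hit the real axis before they meet. Hence $h(x+iy)\ge h(x)$, and by symmetry this holds for all real $y$. So the crossing $[-1/2,0)$ is optimal. Finally, Appendix~\ref{aTable} gives
\[
h_E(x)\ge h_{[0,\infty)}(x)=\frac2\pi\arccos(1+2x).
\]
The right-hand side is of order $|x|^{1/2}$ as $x\uparrow0$, so the supremum is positive.
\end{proof}

\begin{remark}[Tail probabilities]
Suppose that $\eta_P\ge m>0$ throughout $\cP$ and that $\kappa_E(\tau)>0$. The inverse of $q_P$ is $y\mapsto-\log P(e^y,\infty)$, and its slope lies between $1/M$ and $1/m$. Hence, for large $n$, if $P\in\cP_n$ and $P(x,\infty)=n^{-\tau}$, then
\[
1\le\frac{\sup_{P'\in\cP_n}P'(x,\infty)}{P(x,\infty)}\le e^{W_n(\theta_\tau)/m}=1+n^{-\kappa_E(\tau)+o(1)} .
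\]
The worst-case tail is thus asymptotically equivalent to the true tail, in contrast to Proposition~\ref{pBalls}.
\end{remark}

\begin{remark}[Choice of the radius]
The upper bounds use $M$ and the constants in (A) only through their logarithms divided by $\log n$. They remain true if these constants grow like $n^{o(1)}$. In Example~\ref{exSets}(i) one may therefore take $\delta=\log n$ and $I=[0,\log n]$. The resulting intervals keep the optimal exponents. For each $P$ with $\mathcal D_E(P,\xi)<\infty$ for some $\xi\ge0$, they have coverage at least $1-2n^{-2}$ for all large $n$. At this level of precision the radius need not be estimated.
\end{remark}

\section{Numerical examples}\label{sExamples}

Table~\ref{tabIndex} gives the exponent of Theorem~\ref{tIndex} for five spectra with the same leftmost real part $\rho$. The classical second-order bound does not distinguish between them. For $\rho=1/2$, the optimal exponents nevertheless range from $1/4$ to $1/2$. The computations are in Appendix~\ref{aTable}.

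\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
Spectrum $E$ & Exponent $h_E(0)/2$ & $\rho=1/2,\ \rho'=3/2$\\ \hline\hline
Half-plane $\{\re\zeta\ge\rho\}$ & $\dfrac{\rho}{1+2\rho}$ & $0.250$\\ \hline
Disc with diameter $[\rho,\rho']$ & $\dfrac12-\dfrac{\log\{(d+1)/(d-1)\}}{2\log\{(d+\gamma)/(d-\gamma)\}}$ & $0.290$\\ \hline
Half-line $[\rho,\infty)$ & $\dfrac1\pi\arccos\dfrac1\gamma$ & $0.333$\\ \hline
Interval $[\rho,\rho']$ & $\dfrac12-\dfrac{\mathcal J(1/\gamma)}{2\mathcal J(1)}$ & $0.343$\\ \hline
Lattice $\{\rho,2\rho,3\rho,\dots\}$ & $\dfrac12$ & $0.500$\\ \hline
\end{tabular}
\caption{Optimal exponents for the tail index. Here $\gamma=1+2\rho$, $\gamma'=1+2\rho'$, $d=\sqrt{\gamma\gamma'}$, and $\mathcal J(y)=\int_0^y\{(1-s^2)(1-\gamma^2s^2/\gamma'^2)\}^{-1/2}\,ds$.}\label{tabIndex}
\end{table}

For return levels, consider $E=[0,\infty)$, which imposes no rate on the convergence to the Pareto model. For instance, $U(x)=x^\xi(1+\log x)^b$ with $b>0$ has local shape
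\[
\eta_P(t)=\xi+\frac b{1+t}=\xi+b\int_0^\infty e^{-\zeta t}e^{-\zeta}\,d\zeta ,
\]
so that $\mathcal D_E(P,\xi)\le b$. The bias of the Hill estimator decays only logarithmically for this distribution. Maximizing in Corollary~\ref{cLevel}(c) gives $\kappa_E(\tau)=(1-\tau)/2$ for $\tau\le2/\pi$, and
\[
\kappa_E(\tau)=\frac1\pi\arcsin\frac2{\pi\tau}-\frac12\Big(\tau-\sqrt{\tau^2-4/\pi^2}\Big),\qquad\tau\ge2/\pi .
\]
The values at $\tau=1$, $1.5$ and $2$ are $0.105$, $0.069$ and $0.051$. By Theorem~\ref{tLevel}, the robust bounds converge at these polynomial rates, and no method has a larger exponent uniformly over $\cP_E(\delta)$. All rates in this paper are asymptotic, and we have not determined the factors $n^{o(1)}$.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.08077(2026)]{Honest}
arXiv:2612.08077 (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.

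\bibitem[Bai et~al.(2023)]{BLZ}
Bai, Y., H.~Lam and X.~Zhang (2023). A distributionally robust optimization framework for extreme event estimation. arXiv:2301.01360.

\bibitem[Beirlant et~al.(1999)]{Beirlant}
Beirlant, J., G.~Dierckx, Y.~Goegebeur and G.~Matthys (1999). Tail index estimation and an exponential regression model. \emph{Extremes} 2, 177--200.

\bibitem[Birghila et~al.(2021)]{BAE}
Birghila, C., M.~Aigner and S.~Engelke (2021). Distributionally robust tail bounds based on Wasserstein distance and $f$-divergence. arXiv:2106.06266.

\bibitem[Blanchet et~al.(2020)]{BHM}
Blanchet, J., F.~He and K.~Murthy (2020). On distributionally robust extreme value analysis. \emph{Extremes} 23, 317--347.

\bibitem[Brown and Grabovsky(2024)]{BrownGrabovsky}
Brown, H.~J. and Y.~Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Carpentier and Kim(2015)]{CarpentierKim}
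Carpentier, A. and A.~K.~H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica} 25, 1133--1144.

\bibitem[de~Haan and Ferreira(2006)]{deHaanFerreira}
de~Haan, L. and A.~Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[de~Valk(2016)]{deValk}
de~Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686.

\bibitem[Deo(2025)]{Deo}
Deo, A. (2025). EVT-based rate-preserving distributional robustness for tail risk functionals. arXiv:2506.16230.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

\bibitem[Donoho and Liu(1991)]{DonohoLiu}
Donoho, D.~L. and R.~C. Liu (1991). Geometrizing rates of convergence, II and III. \emph{Annals of Statistics} 19, 633--701.

\bibitem[Drees(1998)]{Drees98}
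Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Annals of Statistics} 26, 434--448.

\bibitem[Drees(2001)]{Drees01}
Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Annals of Statistics} 29, 266--294.

\bibitem[Feuerverger and Hall(1999)]{FeuervergerHall}
Feuerverger, A. and P.~Hall (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Annals of Statistics} 27, 760--781.

\bibitem[Goldie(1991)]{Goldie}
Goldie, C.~M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.

\bibitem[G\"osgens et~al.(2026)]{GPZ}
G\"osgens, M., B.~P.~G. van Parys and B.~Zwart (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

\bibitem[Hall(1982)]{Hall}
Hall, P. (1982). On some simple estimates of an exponent of regular variation. \emph{Journal of the Royal Statistical Society B} 44, 37--42.

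\bibitem[Hall and Welsh(1984)]{HallWelsh}
Hall, P. and A.~H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.

\bibitem[Lam and Mottet(2017)]{LamMottet}
Lam, H. and C.~Mottet (2017). Tail analysis without parametric models: a worst-case perspective. \emph{Operations Research} 65, 1696--1711.

\bibitem[M\"orters and Peres(2010)]{MortersPeres}
M\"orters, P. and Y.~Peres (2010). \emph{Brownian Motion}. Cambridge University Press.

\bibitem[Polyanskiy et~al.(2017)]{PSW}
Polyanskiy, Y., A.~T. Suresh and Y.~Wu (2017). Sample complexity of population recovery. \emph{Conference on Learning Theory}.

\bibitem[Polyanskiy and Wu(2019)]{PolyanskiyWu}
Polyanskiy, Y. and Y.~Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Ransford(1995)]{Ransford}
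Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Sasaki and Wang(2022)]{SasakiWang}
Sasaki, Y. and Y.~Wang (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

\bibitem[Trefethen(2020)]{Trefethen}
Trefethen, L.~N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} 60, 901--915.

\end{thebibliography}

\begin{appendices}

\section{Proof of Lemma~\ref{lBand}}\label{aBand}

We may write $\log X_{(j)}=q_P(-\log V_j)$, where $V_j$ is the $j$th smallest of $n$ independent uniform variables. For $9L\le j\le n$ put $w_j=3\sqrt{L/j}\le1$. Chernoff's bounds for the binomial distribution give
\begin{align*}
\Pr\{V_j\ge(j/n)e^{w_j}\}&\le\exp\{-j(e^{w_j}-1-w_j)\},\\
\Pr\{V_j\le(j/n)e^{-w_j}\}&\le\exp\{-j(e^{-w_j}-1+w_j)\}.
\end{align*}
Both are at most $\exp(-jw_j^2/3)=n^{-3}$. Hence, with probability at least $1-2n^{-2}$, we have $|-\log V_j-\log(n/j)|<w_j$ for all these $j$. Since $q_P$ is $M$-Lipschitz, this implies $P\in\cP_n$.

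Now let $P,P'\in\cP_n$ and $G=q_P-q_{P'}$. Then $|G'|\le M$ and $|G(\log(n/j))|\le2Mw_j$. Put $t_1=\log(n/(9L))$. For $0\le t\le t_1$, take $j=\lceil ne^{-t}\rceil$, which lies between $9L$ and $n$. Then
\[
w_j\le e^{(t-t_1)/2},\qquad 0\le t-\log(n/j)\le e^t/n\le e^{(t-t_1)/2}.
\]
Hence $|G(t)|\le3Me^{(t-t_1)/2}$. For $t>t_1$ we get $|G(t)|\le3M+M(t-t_1)\le3Me^{(t-t_1)/2}$. This is \eqref{eBand}. \qed

\section{Proof of Lemma~\ref{lDual}}\label{aDual}

Let $K_n=E_0\cap\{|\zeta|\le r_n\}$, where $r_n\to\infty$ so slowly that $\delta_{K_n}\ge1/L$ for large $n$. Consider the convex symmetric set
\[
\mathcal S_n=\Big\{g(t)=\sum_{j=1}^J\re\big(a_je^{-\zeta_jt}\big):\ J\ge1,\ \zeta_j\in K_n,\ \sum_j|a_j|\le1/L\Big\}
\]
in the real Hilbert space $\mathcal H=L^2((0,\infty),e^{-t}dt)$. Take $n$ so large that $1/L\le\xi_0/2$. For $g\in\mathcal S_n$, let $P_g$ be the distribution with $q_{P_g}(0)=0$ and local shape $\xi_0+g$. It belongs to $\cP$ by (B). The map $\lambda(g)=\theta(P_g)-\theta(P_0)$ is either the mean \eqref{eAbel} of $g$ or $\int_0^{\tau L}g$. It is linear on the span $\mathcal V$ of $\mathcal S_n$, and
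\[
\lambda\big(\re(ae^{-\zeta t})\big)=\re\big(a\phi_n(\zeta)\big).
\]

\emph{Step 1: a two-point bound.} Put $G(t)=\int_0^tg$, and let $Z$ be standard exponential. Under $P_g$, the variable $\xi_0^{-1}\log X$ is distributed as $Z+G(Z)/\xi_0$. A change of variables and the identity $\mathbb E\,G(Z)=\mathbb E\,g(Z)$ give
\[
\KL(P_g\Vert P_0)=\mathbb E\Big[\frac{G(Z)}{\xi_0}-\log\Big(1+\frac{g(Z)}{\xi_0}\Big)\Big]
=\mathbb E\Big[\frac{g(Z)}{\xi_0}-\log\Big(1+\frac{g(Z)}{\xi_0}\Big)\Big]\le\frac{2\|g\|^2}{\xi_0^2},
\]
because $|g|\le\xi_0/2$. Put $\sigma_n=1/(L\sqrt n)$. By Pinsker's inequality, the total variation distance between $P_g^n$ and $P_0^n$ tends to zero, uniformly over $g\in\mathcal S_n$ with $\|g\|\le\sigma_n$. If an estimator had error less than $\lambda(g)/2$ with probability at least $3/4$ under both laws, this distance would be at least $1/2$. Hence, for large $n$,
\begin{equation}\label{eModulus}
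\sup\{\lambda(g):g\in\mathcal S_n,\ \|g\|\le\sigma_n\}\le2R_n(\theta).
\end{equation}
The constant function $g=\sigma_n$ gives $R_n(\theta_\tau)\ge\tau/(2\sqrt n)$.

\emph{Step 2: duality.} Suppose that $R_n(\theta)\le n^{-k}$, and put $\epsilon_n=2n^{-k}$. Let $N$ be the Minkowski functional of $\mathcal S_n$ on $\mathcal V$. By \eqref{eModulus} and homogeneity,
\[
\lambda(g)\le\epsilon_nN(g)+\epsilon_n\|g\|/\sigma_n,\qquad g\in\mathcal V .
\]
Apply the Hahn--Banach theorem to the diagonal of $\mathcal V\times\mathcal H$, with the seminorm $\epsilon_nN(g_1)+\epsilon_n\|g_2\|/\sigma_n$. This gives $\psi\in\mathcal H$ with $\|\psi\|\le\epsilon_n/\sigma_n$ and
\[
\Big|\lambda(g)-\int_0^\infty g(t)\psi(t)e^{-t}\,dt\Big|\le\epsilon_n,\qquad g\in\mathcal S_n .
\]
Define $\Phi_n(z)=\int_0^\infty e^{-zt}\psi(t)e^{-t}\,dt$. By the Cauchy--Schwarz inequality, $\Phi_n$ is analytic on $H$ and
\[
|\Phi_n(z)|\le 2Ln^{1/2-k}(1+2\re z)^{-1/2},
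\]
which is \eqref{eD1}. Taking $g=\re(ae^{-\zeta t})$ with $|a|=1/L$, and optimizing over the argument of $a$, gives $|\Phi_n(\zeta)-\phi_n(\zeta)|\le2Ln^{-k}$ on $K_n$. Every point of $E_0$ lies in $K_n$ for large $n$, so \eqref{eD2} follows. \qed

\section{Harmonic measures for the examples}\label{aTable}

Put $y=1+2z$. Then $\Lambda$ becomes the imaginary axis, the origin becomes $y=1$, and $\rho,\rho'$ become $\gamma,\gamma'$. The function $1-h$ is the bounded harmonic function with boundary values $0$ on the imaginary axis and $1$ on the image of $E$.

\begin{enumerate}
\item \textbf{Half-plane.} Here $1-h=\re y/\gamma$.
\item \textbf{Disc.} The function $\log|(y+d)/(y-d)|$ vanishes on the imaginary axis. It equals $\log\{(d+\gamma)/(d-\gamma)\}$ on the circle with diameter $[\gamma,\gamma']$. Dividing by this constant gives $1-h$.
\item \textbf{Half-line.} The map $\arcsin(y/\gamma)$ takes the right half-plane slit along $[\gamma,\infty)$ conformally onto the strip with real part in $(0,\pi/2)$. Hence $1-h=(2/\pi)\re\arcsin(y/\gamma)$. This also holds for $\rho=0$.
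\item \textbf{Interval.} The map $\mathcal J(y/\gamma)$ takes the first quadrant conformally onto a rectangle of width $\mathcal J(1)$. The imaginary axis goes to the left side, $[\gamma,\gamma']$ to the right side, and the rest of the positive axis to the horizontal sides. By even reflection in the real axis, $1-h=\re\mathcal J(y/\gamma)/\mathcal J(1)$.
\item \textbf{Lattice.} The set is countable and hence polar, so $h(0)=1$.
\end{enumerate}
Setting $y=1$ gives the entries of Table~\ref{tabIndex}.

\end{appendices}
\end{document}
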